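# Per-instance Personalized Federated Classification: Minimax Rates, and Free Routing for Noiseless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalization can leave a federated client worse off than the global model. Per-instance routing, as in the *Flow* method of Panchal et al., responds by choosing between a global and a local model for each instance. We determine what this choice costs and what it can gain, for classification with an arbitrary model class on a finite domain of any size.

A client with $n$ noiseless examples that is told to route a region $A$ locally pays the global model's error outside $A$, plus $d(A)/(n+1)$. Here $d(A)$ is the VC dimension of the class on $A$, or the DS dimension for more than two labels. We prove that, whenever some model in the class fits the client, one learner matches this bound in expectation for *all* regions at once. The leading constant is one, and there is no term for learning the router. An explicit router, using one weighted risk minimization per prediction, loses only logarithmic factors.

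We then determine the minimax risk of federated personalization, up to universal constants, for every pointwise profile of heterogeneity. It equals the cost of the best split of the instances into a global and a local part. This holds for noiseless multiclass labels and for noisy binary labels whose Bayes classifiers lie in the class. The lower bound assumes one instance on which all models agree. Finally, we show that giving each client a single model from the class can be worse by a factor of order $n$, already for halfspaces.

## 1 Introduction

Federated learning (FL) trains a global model on the data of many clients [1]. When the clients differ, each is usually given a personalized model of its own. Panchal et al. [2] observed that this often backfires. In their experiments, personalization hurt as many as 31% of the clients, and on as many as 11% of the instances it replaced a correct global prediction by a wrong one. Their method, *Flow*, keeps both models and learns to route each instance between them. It performs well, and its analysis concerns the convergence of training.

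Two statistical questions remain. The first is what the router costs. It must be learned from scarce data, and the usual bounds charge for the complexity of the router class. The second is whether routing is the right way to personalize. Existing minimax theory suggests that it is unnecessary: for smooth strongly convex losses, with heterogeneity measured by one number, either global or purely local training is already rate-optimal [3].

We answer both questions for classification. Let $g$ be any global model, and let $d(A)$ be the dimension of the model class on a set $A$ of instances. Suppose that some model in the class fits a client exactly. We show that from $n$ examples the client can reach expected error at most

$$
\min_{A\subseteq\mathcal X}\left\{\Pr[x\notin A,\ g(x)\ne y]+\frac{d(A)}{n+1}\right\}. \tag{1}
$$

The minimum runs over every subset of the domain. This family of routers is far too large to learn, yet competing with it costs nothing.

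Now let $M$ such clients have $n$ examples each, and let $\nu(x)$ bound their average mass of disagreement at $x$ with some unknown model in the class. Under a mild condition on the class, the minimax error is of order

$$
\frac{d(\mathcal X)}{Mn}+\min_{A\subseteq\mathcal X}\left\{\nu(\mathcal X\setminus A)+\frac{d(A)}n\right\}, \tag{2}
$$

capped at one. Global and local training correspond to $A=\emptyset$ and $A=\mathcal X$. So the choice between them does determine the optimal rate, provided it is made separately for each instance.

Our contributions are the following.

- For noiseless clients, we prove (1). We also give an explicit router that attains it up to logarithmic factors with a weighted risk minimization oracle (Theorems 4.1 and 4.3).
- We prove (2) for every profile and every class whose models all agree on some instance. A single algorithm attains it without knowing the profile (Theorems 4.4 and 4.5).
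- We find the corresponding minimax rate for well-specified noisy binary labels. We also compete with all routers under arbitrary noise, up to a logarithmic factor (Theorems 4.5 and 4.6).
- We give a population of halfspaces on which routing has error $O(1/n)$, while every method that outputs one halfspace per client has constant error (Theorem 5.1).

## 2 Related Work

**Personalized Federated Learning.** Generalization bounds are known for clustering and interpolation [4] and for local nearest-neighbor corrections [5]. The closest minimax result is the alternative of Chen et al. [3]. It concerns a different family of losses and a scalar radius of heterogeneity. Li and Zhang [6] obtain minimax rates for personalizing a black-box model in nonparametric regression. Our rate is determined separately for each model class and each pointwise profile.

**Routing and Abstention.** Standard bounds for learning to reject or defer include the complexity of a prescribed router class [7, 8]. Bergam, Deng and Hsu [9] study the error *inside* each of many groups, in terms of the class restricted to the group. Our difficulty lies *outside* the unknown region, where the dimension is large and the learner must still match $g$. Predicting only when all surviving models agree goes back to reliable and selective learning [10, 11]. Searching the consistent models for maximal disagreement appears in [12]. Our router combines these two ideas with random probes and a random number of constraints.

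**One-inclusion Learning.** For $A=\mathcal X$, the bound in (1) is due to Haussler, Littlestone and Warmuth [13] for binary labels. For more labels, with the dimension of Daniely and Shalev-Shwartz [14], it follows from recent work of Pabbaraju [16], who builds on Hanneke, Meng, Moran and Shaeiri [15]. Our Lemma B.1 is a form of the spanning lemma in [15]. Lemma B.2 extends the counting argument in [16] to budgets that vary between vertices, using the matching formulation in [17]. Measuring complexity on the labeled sample follows the luckiness framework [18] and partial concept classes [19]; see also [20]. For noisy labels we use the minimax construction of compression schemes [21] and enumerate candidate labelings as in [22].

## 3 Our Approach

The instance space $\mathcal X$ and label space $\mathcal Y$ are finite. This avoids measurability questions, and no bound depends on $|\mathcal X|$. The model class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has at least two members. A client is a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, with error $L_{\mathcal D}(f)=\Pr_{\mathcal D}[f(x)\neq y]$. It is *noiseless* if $L_{\mathcal D}(h)=0$ for some $h\in\mathcal H$. Learners may be randomized, and $C$ denotes a universal constant that may change between occurrences.

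**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $M$, $n$ | Number of clients, examples per client |
| $\mathcal D_m$, $L_m$ | Distribution and error of client $m$ |
| $g$, $h$, $\hat f$ | Global, local and personalized model |
| $A$ | Region routed to the local model |
| $d(A)$, $\bar d(A)$ | DS and graph dimension of $\mathcal H$ on $A$ |
| $d$, $\bar d$ | The same for $A=\mathcal X$ |
| $\nu$ | Heterogeneity profile, with $\nu(B)=\sum_{x\in B}\nu(x)$ |

**Local Dimension.** A nonempty set $Q\subseteq\mathcal Y^T$ is a *pseudo-cube* if, for every $v\in Q$ and $i\in T$, some member of $Q$ differs from $v$ exactly at $i$. A set of label vectors *shatters* $T$ if its projection onto $T$ contains a pseudo-cube. Its *dimension* is the largest size of a shattered set, and is zero for the empty set of vectors. Subsets of shattered sets are shattered, as one sees by fixing the other coordinates.

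Let $d(A)$ be the dimension of $\mathcal H|_A$. Let $\bar d(A)$ be the largest number of examples in $A\times\mathcal Y$ on which $\mathcal H$ produces every pattern of mistakes. For binary labels both equal the VC dimension of $\mathcal H|_A$. In general $d(A)\le\bar d(A)\le C\,d(A)\log|\mathcal Y|$ [14, 23]. For example, halfspaces have $d(A)\le k+1$ whenever $A$ lies in a $k$-dimensional affine subspace, whatever the ambient dimension.

**Routing Benchmark.** For a client $\mathcal D$, a sample $S$ and a function $g:\mathcal X\to\mathcal Y$, define

$$
\Phi_n(\mathcal D,g)=\min_{A\subseteq\mathcal X}\left\{\Pr_{\mathcal D}[x\notin A,\ g(x)\ne y]+\frac{d(A)}n\right\},
$$

$$
K(S,g)=d\big(\{x:(x,y)\in S,\ g(x)\neq y\}\big).
$$

We call $K(S,g)$ the *mistake dimension*. It is computed from the sample and refers to no router. Since $d(B)\le d(A)+|B\setminus A|$ for all $A$ and $B$, it satisfies

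$$
\mathbb E_{S\sim\mathcal D^n}K(S,g)\le n\,\Phi_n(\mathcal D,g). \tag{3}
$$

A learner whose error is controlled by $K$ therefore competes with all routers without identifying any of them.

**Routing Module.** Algorithm 1 builds an explicit local model and router. It treats the examples in a set $\mathcal M\subseteq\mathcal X\times\mathcal Y$ as *marked*. Unless stated otherwise, $\mathcal M$ is the set of examples on which $g$ is wrong.

> **Algorithm 1: Routing by probes**
>
> *Input:* a sample, a global model $g$, and $p\in(0,1)$.
>
> 1. Independently make each marked example a *probe* with probability $p$, and a *constraint* otherwise.
> 2. Let $u$ be the number of unmarked examples, and draw $t$ uniformly from $\{0,\dots,u\}$. Make a uniformly random $t$ of them constraints, and discard the rest.
> 3. Among the models in $\mathcal H$ that fit all constraints, let $\mathcal W$ be those that misclassify the **largest** number of probes. Take any $\hat h\in\mathcal W$ as the local model.
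> 4. On an instance $x$, output $\hat h(x)$ if all models in $\mathcal W$ agree at $x$. Otherwise output $g(x)$.

If the mistakes of $g$ lie in a region of small dimension, a model that fits the constraints can miss only a few probes. The optimum in Step 3 is then a small integer, and it limits both kinds of routing error. An error on a marked example would raise the optimum if that example were a probe. An error on an unmarked example would lower it if that example were a constraint.

The algorithm needs an oracle that minimizes $\sum_i w_i\mathbf 1[h(x_i)\ne y_i]$ over $\mathcal H$ for signed weights. One call, with weight $n+1$ on constraints and $-1$ on probes, returns $\hat h$. For Step 4, add the example $(x,\hat h(x))$ with weight $-1/2$ and call it again. The answer differs from $\hat h$ at $x$ exactly when some member of $\mathcal W$ does. For binary labels, a negative weight is just a flipped label.

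**Global Model.** Flow trains its global model mainly on the instances that clients route to it. Our counterpart of that idea is

$$
\hat g\in\arg\min_{g\in\mathcal H}\sum_{m=1}^M K(S_m,g). \tag{4}
$$

This objective tolerates many mistakes on a client as long as they are easy to repair locally.

## 4 Theoretical Analysis

We first treat one client with a given global model, then the whole federation. All proofs are in Appendix B.

**Theorem 4.1 (Error of the Personalized Model).** *For every $g:\mathcal X\to\mathcal Y$ and $n\ge0$, there is a learner that, given $n$ examples from any noiseless client $\mathcal D$, outputs $\hat f$ with*

$$
\mathbb E\,L_{\mathcal D}(\hat f)\le\frac{\mathbb E_{S\sim\mathcal D^{n+1}}K(S,g)}{n+1}\le\Phi_{n+1}(\mathcal D,g).
$$

**Discussion.** The bound remains useful when $d\gg n$, where local training alone has no guarantee. Taking $A=\emptyset$ shows that no noiseless client is harmed in expectation. A validation step also controls the fraction of harmed clients, the quantity measured in [2].

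**Corollary 4.2 (Few Clients Are Harmed).** *Let $n\ge1$ and $\delta\in(0,1)$. With $2n$ examples, a noiseless client can ensure both*

$$
\Pr[L_{\mathcal D}(\hat f)>L_{\mathcal D}(g)]\le\delta
\quad\text{and}\quad
\mathbb E\,L_{\mathcal D}(\hat f)\le4\Phi_{n+1}(\mathcal D,g)+\frac{12\ln(e/\delta)}n .
$$

The learner in Theorem 4.1 solves a matching problem that may be exponentially large. Algorithm 1 avoids this.

**Theorem 4.3 (Error of the Routing Module).** *For every $g$, every noiseless client and every $A\subseteq\mathcal X$, Algorithm 1 with $n$ examples satisfies*

$$
\mathbb E\,L_{\mathcal D}(\hat f)\le(1+p)\Pr[x\notin A,\ g(x)\ne y]+\Big(1+\frac1p\Big)\frac{\bar d(A)\log_{1/p}(n+2)}{n+1}.
$$

**Discussion.** For fixed $p$, the last term is comparable to the usual bound for empirical risk minimization on a *known* region $A$. We next let the global model be learned as well.

**Theorem 4.4 (Learning the Global Model).** *Let $\mathcal D_1,\dots,\mathcal D_M$ be noiseless, and let $\Phi^*=\min_{g\in\mathcal H}\frac1M\sum_m\Phi_n(\mathcal D_m,g)$.*

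*(a) There is an algorithm that, given $n$ examples from each client, achieves*

$$
\frac1M\sum_m\mathbb E\,L_m(\hat f_m)\le C\Big(\Phi^*+\frac d{Mn}\Big).
$$

*(b) Given $2n$ examples per client, compute $\hat g$ by (4) on the first halves. Let each client run the learner of Theorem 4.1 with $\hat g$ on $n-1$ of its other examples. Then*

$$
\frac1M\sum_m\mathbb E\,L_m(\hat f_m)\le3\Phi^*+\frac{3\bar d\ln(2Mn+1)}{Mn},
$$

*and every client has $\mathbb E[L_m(\hat f_m)\mid\hat g]\le\min\{L_m(\hat g),d/n\}$.*

**Discussion.** Each client may have its own routing region, and the full dimension of the class is paid only once across the federation. Part (a) uses all the data jointly. In part (b), clients personalize from the global model alone.

We now show that this benchmark is optimal. The regret of $f$ at an instance is

$$
r_{\mathcal D}(x,f)=\max_y\mathcal D(x,y)-\mathcal D(x,f(x)).
$$

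Its sum over $x$ is the excess error over the Bayes classifier. A *population* $\pi$ is a distribution over clients. It has *profile* $\nu:\mathcal X\to[0,\infty)$ if some $g\in\mathcal H$ satisfies

$$
\mathbb E_{\mathcal D\sim\pi}\,r_{\mathcal D}(x,g)\le\nu(x)\qquad\text{for all }x.
$$

Draw $M$ clients independently from $\pi$, and $n$ examples from each. Let $\mathcal E(\nu)$ be the minimax expected excess error, averaged over these clients, over populations with profile $\nu$. Algorithms may know $\nu$, see all the data, and output arbitrary functions. We consider two regimes:

- **Noiseless**, with $\alpha=1$: all clients are noiseless, and $\mathcal Y$ is arbitrary.
- **Noisy**, with $\alpha=1/2$: labels are binary, and each client has a Bayes classifier in $\mathcal H$.

Write $\varphi_N(k)=\min\{1,k/N\}^\alpha$.

**Theorem 4.5 (Per-instance Minimax Alternative).** *Suppose all models in $\mathcal H$ agree on some instance $x_0$. In both regimes, for every $\nu$, $M$ and $n$,*

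$$
\mathcal E(\nu)\asymp\varphi_{Mn}(d)+\min_{A\subseteq\mathcal X}\big\{\nu(\mathcal X\setminus A)+\varphi_n(d(A))\big\},
$$

*with universal constants. In the noiseless regime, the algorithm of Theorem 4.4(a) attains this rate without knowing $\nu$.*

**Discussion.** The instance $x_0$ is used only in the lower bound. Adding such an instance to a domain changes no dimension.

The theorem also explains why a scalar measure of heterogeneity hides the value of routing. Among profiles of total mass $R$, the minimum over $A$ is largest when the mass is spread evenly over a largest shattered set. By concavity of $\varphi_n$, it then equals $\min\{R,\varphi_n(d)\}$, an all-or-nothing alternative of the kind found in [3]. For other profiles, an intermediate region can be much better than both extremes.

Soft and hard policies both appear in the proof. The lower bound packs shattered sets under $\nu$ by a linear program. Its dual solution is a soft routing policy, and rounding that policy at $1/2$ gives the region $A$.

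Our last general result removes all assumptions on the labels.

**Theorem 4.6 (Routing under Arbitrary Noise).** *There is an algorithm with the following guarantee for arbitrary clients with $2n$ examples each, where $n\ge2$. For all $g,h_1,\dots,h_M\in\mathcal H$, all integers $k\ge0$ and all regions with $\bar d(A_m)\le k$,*

$$
\begin{aligned}
\frac1M\sum_m\big(\mathbb E\,L_m(\hat f_m)-L_m(h_m)\big)\le{}&\frac1M\sum_m\sum_{x\notin A_m}\big(\mathcal D_m(x,h_m(x))-\mathcal D_m(x,g(x))\big)_+\\
&+C\sqrt{\frac{\bar d}{Mn}}+C\ln(n|\mathcal Y|)\sqrt{\frac kn}.
\end{aligned}
$$

**Discussion.** If $h_m$ is a Bayes classifier, the summand on the right is $r_{\mathcal D_m}(x,g)$. So the noisy rate in Theorem 4.5 is attained within a factor $O(\log n)$ without knowing the profile. The algorithm splits each client's data as Flow does. One half generates local candidates, and the other selects among them jointly with the global model.

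## 5 Comparison and Ablation

In place of experiments, we analyze one population on which three simpler designs fail.

Let $\mathcal X=\{0,\pm e_1,\dots,\pm e_s\}\subset\mathbb R^s$, let $\mathcal H$ be the affine halfspaces, and put $\rho=\frac13\min\{1,s/n\}$. A client draws uniform signs $\sigma\in\{\pm1\}^s$. It puts mass $\rho/s$ on each point $\sigma_ie_i$, with label $1$. The remaining mass is on the origin. The origin's label is fixed for the client, independently of $\sigma$, and equals $0$ with probability $3/4$.

**Theorem 5.1 (Separation for Halfspaces).** *All clients in this population are noiseless, and the algorithm of Theorem 4.4(a) has expected average error at most $C(1/n+s/(Mn))$. In contrast:*

*(a) Every fixed function on $\mathcal X$ has population error at least $1/6$.*

*(b) For every $M$, every algorithm that outputs one member of $\mathcal H$ per client has expected average error at least $\frac1{12}\min\{1,s/n\}$.*

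*(c) Every minimizer $g'\in\mathcal H$ of the population error has $\mathbb E\,\Phi_n(\mathcal D,g')\ge\frac16\min\{1,s/n\}$.*

**Discussion.** For $s=M=n$, the gaps are of order $n$. Part (b) covers fine-tuning, proximal regularization, weight interpolation and clustering of halfspaces, since each returns one halfspace per client. Part (c) shows that the most accurate global model can have a poor routing benchmark. This supports Flow's decision to train the global model with routing in mind.

## 6 Conclusion

For a noiseless client, the cost of personalization is bounded by the dimension of the class on the global model's mistakes. This lets the client compete with every router at no statistical cost. For a federation with pointwise bounds on heterogeneity, the best split into global and local instances gives the minimax rate in both regimes of Theorem 4.5. Methods restricted to one model of the class per client can miss that rate by a factor of order $n$.

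## A Limitations and Future Work

Our results concern routing between predictions under the zero-one loss. They do not analyze Flow's shared, layer-wise, gradient-trained router. Algorithm 1 is efficient relative to its oracle, but we make no such claim for the other adaptive learners. We do not bound communication or privacy loss. We do not know whether the logarithms in Theorems 4.3 and 4.6 can be avoided by other oracle-efficient or adaptive algorithms, respectively.

## B Proofs

### B.1 Basics

We use three standard facts [24, 25].

**(F1)** On $N$ examples with instances in $A$, the class $\mathcal H$ has at most $\binom N{\le\bar d(A)}\le(N+1)^{\bar d(A)}$ mistake patterns. Also $\binom N{\le k}\le(eN/k)^k$ for $1\le k\le N$.

**(F2)** Take $N$ independent examples, not necessarily identically distributed, and a $\{0,1\}$-valued class of VC dimension at most $k$, where $k\ge1$. The largest absolute deviation $\Delta$ of an empirical average from its mean satisfies $\mathbb E\Delta\le C\sqrt{k/N}$ and $\Pr[\Delta>\mathbb E\Delta+\epsilon]\le e^{-2N\epsilon^2}$.

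**(F3)** Choosing the empirically best of $J$ fixed predictors on $N$ i.i.d. examples has expected excess error at most $\sqrt{\ln J/(2N)}$ over the best of them.

For $V\subseteq\mathcal Y^N$, an *edge in direction $i$* is a maximal set of members of $V$ that agree outside coordinate $i$. Singletons count, and edges in different directions are distinct. So every vertex lies in exactly $N$ edges. An *orientation* assigns each edge to one of its members.

### B.2 Error Bound for the Personalized Model

**Lemma B.1 (Spanning; cf. [15]).** *If $W\subseteq\mathcal Y^N$ has dimension at most $k$, every real function on $W$ is a sum of functions that each depend on at most $k$ coordinates.*

*Proof.* Suppose $P\subseteq\mathcal Y^T$ contains no pseudo-cube. We show by induction on $|P|$ that every function on $P$ is a sum of functions that each ignore a coordinate. The empty case is trivial. Otherwise some $w\in P$ has no neighbor in some direction $i$. Represent the function on $P\setminus\{w\}$, and extend the summands to $\mathcal Y^T$ so that each still ignores its coordinate. Then correct the value at $w$ by a multiple of $\mathbf 1[v_{-i}=w_{-i}]$, which vanishes elsewhere on $P$.

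This applies to $P=W|_T$ whenever $|T|>k$. Repeating it reduces every summand to at most $k$ coordinates. ∎

**Lemma B.2 (Orientation with individual budgets).** *Let $V\subseteq\mathcal Y^N$ and $c:V\to\mathbb Z_{\ge0}$. Suppose $\{v:c(v)\le k\}$ has dimension at most $k$ for every $k\ge0$. Then there is an orientation that assigns to each $v$ all but at most $c(v)$ of its edges.*

*Proof.* Let $v$ demand $(N-c(v))_+$ of its edges. By Hall's theorem, it suffices to show that every nonempty $U\subseteq V$ meets at least $\sum_{v\in U}(N-c(v))$ edges.

Let $F_k\subseteq\mathbb R^U$ be spanned by the functions of at most $k$ coordinates. By Lemma B.1, restricting $F_k$ to $\{v\in U:c(v)\le k\}$ gives all functions on that set. Hence

$$
\dim F_k\ge|\{v\in U:c(v)\le k\}|.
$$

Build a basis of $\mathbb R^U$ by extending successively through $F_0\subseteq F_1\subseteq\cdots$, adding functions of at most $k$ coordinates at stage $k$. If the $j$th basis function is added at stage $k_j$, then

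$$
\sum_jk_j=\sum_{k\ge0}(|U|-\dim F_k)\le\sum_{v\in U}c(v).
$$

Let $e_i$ be the number of edges in direction $i$ that meet $U$. The functions on $U$ that ignore coordinate $i$ form a space of dimension $e_i$, so at most $e_i$ basis functions ignore $i$. Therefore

$$
\sum_ie_i\ge\sum_j(N-k_j)\ge\sum_{v\in U}(N-c(v)).\qquad∎
$$

**Proof of Theorem 4.1.** For a sequence $x_1,\dots,x_{n+1}$, let $V$ be the set of its labelings by $\mathcal H$. Put

$$
c(v)=d(\{x_i:v_i\ne g(x_i)\}).
$$

We check the hypothesis of Lemma B.2. Suppose the projection of $\{c\le k\}$ onto $T$ contains a pseudo-cube. The instances indexed by $T$ are then distinct and shattered by $\mathcal H$. Start at any vertex of the pseudo-cube and visit its coordinates once each. Whenever the current vertex agrees with $g$ at the current coordinate, move to a neighbor in that direction. The final vertex disagrees with $g$ throughout $T$. It is the projection of some $v$ with $c(v)\le k$, so $|T|\le c(v)\le k$.

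Fix an orientation from Lemma B.2 for each sequence. To predict at $x$, insert $x$ at a uniformly random position $i$ among the training instances. The observed labels determine an edge in direction $i$. Output the $i$th label of the vertex to which this edge is assigned.

The resulting $n+1$ examples are i.i.d. and independent of $i$. Their true label vector $v$ lies in $V$, and at most $c(v)=K(S,g)$ positions lead to an error. This proves the first inequality, and (3) gives the second. ∎

**Proof of Corollary 4.2.** Obtain $f$ from Theorem 4.1 on $n$ examples, and condition on it. Let $a$ be the probability that $f$ is right and $g$ is wrong, and $b$ the probability of the reverse. Let $N_a,N_b$ count these events on the other $n$ examples. Output $f$ if $Z=(3/2)^{N_a}(1/2)^{N_b}\ge1/\delta$, and output $g$ otherwise.

If $f$ is worse than $g$, then $\mathbb EZ=(1+(a-b)/2)^n\le1$. So $f$ is output with probability at most $\delta$.

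Outputting $g$ adds $a-b$ to the error. If $a<4b$, this is at most $3L_{\mathcal D}(f)$. If $a\ge4b$, then $\mathbb EZ^{-1}=(1-a/3+b)^n\le e^{-na/12}$. By Markov's inequality, the expected addition is then at most

$$
a\min\{1,\delta^{-1}e^{-na/12}\}\le12\ln(e/\delta)/n.\qquad∎
$$

### B.3 Error Bound for the Routing Module

We allow any marking set, since Section B.6 needs a different one. Write $\Lambda(x)=\{h(x):h\in\mathcal W\}$.

**Lemma B.3 (Two kinds of routing error).** *Run Steps 1–3 of Algorithm 1 with a fixed marking set $\mathcal M$ on $n$ examples from a noiseless client. Let $z=(x,y)$ be a fresh example. For any $A\subseteq\mathcal X$, put $\ell=\log_{1/p}\binom{n+1}{\le\bar d(A)}$. Then*

$$
\Pr[z\notin\mathcal M,\ y\notin\Lambda(x)]\le p\Pr[z\in\mathcal M,\ x\notin A]+\frac\ell{n+1}, \tag{5}
$$

$$
\Pr[z\in\mathcal M,\ x\in A,\ \Lambda(x)\ne\{y\}]\le\frac\ell{p(n+1)}. \tag{6}
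$$

*Proof.* Draw $n+1$ examples, condition on them, and choose the test index $I$ uniformly. Flip the probe coin for every marked example. The algorithm ignores the coin of the test example.

Let $P$ be the set of marked indices with instances in $A$. Let $\mathcal B$ be the family of mistake sets of $\mathcal H$ on $P$; it contains the empty set. Let $W$ be the largest size of a member of $\mathcal B$ that consists entirely of probes. Then

$$
\mathbb E\,p^{-W}\le\sum_{B\in\mathcal B}p^{-|B|}\,p^{|B|}=|\mathcal B|.
$$

Jensen's inequality and (F1) give $\mathbb EW\le\ell$.

*Unmarked test example.* Let $U$ be the set of unmarked indices, and condition on $I\in U$. Order $U$ uniformly at random, and independently draw $t$ uniformly from $\{0,\dots,|U|-1\}$. The unmarked constraints and the test index are jointly distributed as the first $t$ indices and the next one.

Let $O_j$ be the optimum in Step 3 when the first $j$ unmarked examples are constraints. These are nonnegative integers, nonincreasing in $j$, and

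$$
O_0\le W+\#\{\text{probes with instances outside }A\}.
$$

If $y\notin\Lambda(x)$, the next constraint excludes every optimal model, so $O_{t+1}<O_t$. This happens for at most $O_0$ values of $t$. The event in (5) therefore has probability at most

$$
\frac{|U|}{n+1}\cdot\frac{\mathbb EO_0}{|U|}=\frac{\mathbb EO_0}{n+1}.
$$

Averaging over the examples gives (5).

*Marked test example.* The unmarked constraints have the same law for every marked test index, so we fix them. Consider Step 3 with all marked examples included, and let $h^\circ$ be an optimal model, chosen independently of $I$. Its mistakes in $P$ are all probes, so there are at most $W$ of them.

For $i\in P$, let $E_i$ be the event that some optimal model of the run without $i$ misclassifies example $i$. This event is independent of the coin of $i$. Suppose $E_i$ holds and $i$ is a probe. Including $i$ then leaves the constraints unchanged and raises the optimum by one. So $h^\circ$ must misclassify $i$. Hence

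$$
p\sum_{i\in P}\Pr[E_i]\le\mathbb EW\le\ell.
$$

Dividing by $p(n+1)$ gives (6). ∎

**Proof of Theorem 4.3.** On an unmarked example $g$ is right, so the output is right whenever $y\in\Lambda(x)$. On a marked example, the output is right whenever $\Lambda(x)=\{y\}$. Count every marked example outside $A$ as an error, add (5) and (6), and apply (F1). ∎

### B.4 Error Bounds with a Learned Global Model

**Lemma B.4 (Pseudo-cubes near a class).** *Let $G\subseteq\mathcal Y^t$ have dimension at most $d$, where $d\ge1$. If every member of a pseudo-cube $Q\subseteq\mathcal Y^t$ is within Hamming distance $k$ of $G$, then $t\le10k+2040d$.*

*Proof.* Suppose not. Draw $v$ uniformly from $Q$, and draw examples $(j,v_j)$ with $j$ uniform in $[t]$. Any learner using $1020d\le t/2$ examples has expected error at least $1/4$. Indeed, a test coordinate is unseen with probability at least $1/2$. Given all other coordinates, its label is uniform on at least two values.

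We construct a better learner. Take $s=20d$ examples. On each of their $2^s$ subsequences, run the learner of Theorem 4.1 for the class $G$, with any global model. If the subsequence is inconsistent with $G$, output anything.

Fix $v$ and a nearest member of $G$, and let $a\ge1-k/t$ be the fraction of coordinates where they agree. The examples on these coordinates form a noiseless subsequence of size $R\sim\mathrm{Bin}(s,a)$. Its predictor has expected error at most

$$
1-a+a\,\mathbb E\frac d{R+1}\le\frac kt+\frac d{s+1}<0.15.
$$

Select among the $2^s$ predictors with $50s$ further examples. By (F3), this adds at most $\sqrt{(\ln2)/100}<0.09$. We have used $1020d$ examples and obtained error below $1/4$, a contradiction. ∎

**Proof of Theorem 4.4(a).** For an array of instances $(x_{m,i})_{m\le M,\,i\le n}$, let $V$ consist of the label arrays in which each row is realized by some member of $\mathcal H$. Put

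$$
\kappa(v)=\min_{g\in\mathcal H}\sum_md(\{x_{m,i}:v_{m,i}\ne g(x_{m,i})\}).
$$

Suppose the projection of $\{\kappa\le k\}$ onto $T$ contains a pseudo-cube. Fixing the coordinates outside row $m$ shows that the instances of $T$ in row $m$ are distinct and shattered by $\mathcal H$. Every subset of them therefore has dimension equal to its size. It follows that each vertex of the pseudo-cube is within Hamming distance $k$ of

$$
G=\{(g(x_{m,i}))_{(m,i)\in T}:g\in\mathcal H\}.
$$

This class has dimension at most $d$, so Lemma B.4 gives $|T|\le10k+2040d$. Thus Lemma B.2 applies with $c=10\kappa+2040d$. Fix such an orientation for each array.

To predict at $x$, client $m$ replaces a uniformly random one of its examples by the unlabeled $x$, and reads the label from the orientation. For every client and position, the resulting array has the law of the original data. Averaging over the $Mn$ positions bounds the average error by $\mathbb E\,c(v)/(Mn)$, where $v$ is the true label array. Finally, (3) gives $\mathbb E\kappa(v)\le Mn\Phi^*$. ∎

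**Proof of Theorem 4.4(b).** Let $S,S'$ be the two halves of all the data, and write $K_g(S)=\sum_mK(S_m,g)$. Pair corresponding examples of $S_m$ and $S'_m$. Condition on the unordered pairs, so that their assignments to the halves are independent fair swaps.

Fix a mistake pattern of some $g\in\mathcal H$ on the $2Mn$ examples. For each client, choose a largest shattered set among its misclassified instances, and one misclassified example for each such instance. Let $T$ be the set of all chosen examples. Every $g$ with this pattern satisfies

$$
K_g(S')\le|T|,\qquad K_g(S)\ge|T\cap S|.
$$

A pair with one member in $T$ contributes a factor $5/8$ to $\mathbb E\,4^{-|T\cap S|}$. A pair with two contributes $1/4\le(5/8)^2$. Hence $\mathbb E\,4^{-|T\cap S|}\le(5/8)^{|T|}$. Summing over patterns with (F1) gives

$$
\mathbb E\max_{g\in\mathcal H}\,(8/5)^{K_g(S')}\,4^{-K_g(S)}\le(2Mn+1)^{\bar d}.
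$$

Take $g=\hat g$ and apply Jensen's inequality. Since $\ln4<3\ln(8/5)$ and $1<3\ln(8/5)$,

$$
\mathbb EK_{\hat g}(S')\le3\,\mathbb EK_{\hat g}(S)+3\bar d\ln(2Mn+1).
$$

By (3) and (4), $\mathbb EK_{\hat g}(S)\le Mn\Phi^*$. As $\hat g$ is independent of $S'$, Theorem 4.1 bounds the average error by $\mathbb EK_{\hat g}(S')/(Mn)$. The guarantee for each client is Theorem 4.1 with $A=\emptyset$ and $A=\mathcal X$. ∎

### B.5 The Minimax Rate

We start with the classical hard distributions on one shattered set; see [25]. Let $y_0$ be the common label of $x_0$. No shattered set contains $x_0$.

**Lemma B.5 (One shattered set).** *Let $T$ be shattered, with $1\le t=|T|\le N$, and put $w_T=\varphi_N(t)/(2t)$. In each regime there is a population $\pi_T^N$ such that:*

1. *each of its clients satisfies $r_{\mathcal D}(x,g)\le w_T\mathbf 1[x\in T]$ for all $x$ and all $g\in\mathcal H$;*
2. *any learner given $N$ examples from $\mathcal D\sim\pi_T^N$ has expected excess error at least $t\,w_T/8$.*

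*Proof.* Draw $v$ uniformly from a pseudo-cube in $\mathcal H|_T$. For binary labels this is the full cube.

In the noiseless regime, put mass $1/(2N)$ on each $(x,v_x)$ with $x\in T$, and the rest on $(x_0,y_0)$. Each $x\in T$ is unseen with probability at least $1/2$. As in Lemma B.4, the learner then mispredicts $v_x$ with overall probability at least $1/4$.

In the noisy regime, draw $x$ uniformly from $T$. Label it $v_x$ with probability $(1+\gamma)/2$, where $\gamma=\frac12\sqrt{t/N}$. Fix the other coordinates of $v$, and let $P_0,P_1$ be the laws of the sample for the two values of $v_x$. Then

$$
\sum\sqrt{P_0P_1}=\Big(1-\frac{1-\sqrt{1-\gamma^2}}t\Big)^N\ge1-\frac{N\gamma^2}t=\frac34.
$$

By Cauchy–Schwarz, the probability of mispredicting $v_x$ is at least

$$
\frac12\sum\min(P_0,P_1)\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2>\frac18.
$$

In both regimes $r_{\mathcal D}(x,f)=w_T\mathbf 1[f(x)\ne v_x]$ on $T$, and members of $\mathcal H$ have zero regret elsewhere. Both claims follow. ∎

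**Proof of Theorem 4.5.** *Upper bounds.* Excess errors are at most one, so the caps in $\varphi$ need no separate treatment. In the noiseless regime, $\mathbb E\Phi^*\le\nu(\mathcal X\setminus A)+d(A)/n$ for every $A$. Apply Theorem 4.4(a).

In the noisy regime, fix a minimizing region $A$. On $A$, each client uses an empirical risk minimizer for its own examples in $A$. Its Bayes classifier is in $\mathcal H$, so (F2) bounds its expected regret on $A$ by $C\sqrt{d(A)/n}$. This also holds when $d(A)=0$, since all models then agree on $A$. Outside $A$, all clients use an empirical risk minimizer for the pooled examples outside $A$. Apply (F2) conditionally on the clients, and compare with the model $g$ that witnesses the profile. The expected average regret outside $A$ is at most $\nu(\mathcal X\setminus A)+C\sqrt{d/(Mn)}$.

*Lower bound, global term.* Take a shattered set $T$ of size $\min\{d,Mn\}$. Draw $\mathcal D\sim\pi_T^{Mn}$, and let every client equal $\mathcal D$. This population has zero regret for some member of $\mathcal H$, so it has profile $\nu$. The federation sees $Mn$ examples from $\mathcal D$. Lemma B.5 gives

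$$
\mathcal E(\nu)\ge\varphi_{Mn}(d)/16.
$$

*Lower bound, routing term.* Let $T$ range over the nonempty shattered sets of size at most $n$, and define $w_T$ with $N=n$. Consider the linear program

$$
\mathrm{LP}=\max_{\lambda\ge0}\Big\{\sum_T\lambda_T|T|w_T\ :\ \sum_T\lambda_T\le1,\quad\sum_{T\ni x}\lambda_Tw_T\le\nu(x)\text{ for all }x\Big\}.
$$

Take an optimal $\lambda$. Draw a client from $\pi_T^n$ with probability $\lambda_T$, and otherwise let it be the point mass at $(x_0,y_0)$. By the constraints and Lemma B.5, this population has profile $\nu$. The other clients' data are independent of a given client and its sample. So, even if each client's set $T$ is revealed, Lemma B.5 gives

$$
\mathcal E(\nu)\ge\mathrm{LP}/8.
$$

By linear programming duality, there are $z\ge0$ and $q:\mathcal X\to[0,\infty)$ with

$$
\mathrm{LP}=z+\sum_xq(x)\nu(x),\qquad z\ge w_T\sum_{x\in T}(1-q(x))\quad\text{for all }T.
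$$

Let $A=\{x:q(x)\le1/2\}$. Then $\sum_xq(x)\nu(x)\ge\nu(\mathcal X\setminus A)/2$. If $d(A)\ge1$, choose a shattered $T\subseteq A$ of size $\min\{d(A),n\}$. Its constraint gives

$$
z\ge|T|w_T/2=\varphi_n(d(A))/4.
$$

The inequality $z\ge\varphi_n(d(A))/4$ also holds if $d(A)=0$. Therefore

$$
\mathcal E(\nu)\ge\frac1{32}\big(\nu(\mathcal X\setminus A)+\varphi_n(d(A))\big).
$$

Averaging the two lower bounds completes the proof. ∎

### B.6 Error Bound under Arbitrary Noise

A *partial predictor* is a map $\phi:\mathcal X\to\mathcal Y\cup\{\bot\}$. Write $\phi\triangleright g$ for the predictor that uses $g$ where $\phi=\bot$, and $\phi$ elsewhere. Say that $\phi$ *serves* $(h,A)$ at $x$ if $\phi(x)=h(x)$, or if $x\notin A$ and $\phi(x)=\bot$. Let $\mathrm{fail}(\phi)$ be the probability under $\mathcal D$ that it does not. Comparing errors at each instance gives

$$
L_{\mathcal D}(\phi\triangleright g)\le L_{\mathcal D}(h)+\sum_{x\notin A}\big(\mathcal D(x,h(x))-\mathcal D(x,g(x))\big)_++\mathrm{fail}(\phi). \tag{7}
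$$

Put $\beta=\ln^2(n|\mathcal Y|)$.

**Lemma B.6 (Few candidates serve all regions).** *From $n\ge2$ unlabeled examples and an integer $k\ge1$, one can construct a family $\mathcal C_k$ of partial predictors with $\ln|\mathcal C_k|\le C_1k\beta$, where $C_1\ge1$ is universal. For every client, every $h\in\mathcal H$ and every $A$ with $\bar d(A)\le k$,*

$$
\mathbb E\min_{\phi\in\mathcal C_k}\mathrm{fail}(\phi)\le C\sqrt{k\beta/n}.
$$

*Proof.* Let $s=100k-1$ and $b=\lceil18\ln(2n)\rceil$. A *list* has at most $s$ entries. Each entry consists of a sample index, a label and a role, either constraint or probe. A list defines $\mathcal W$ as in Step 3 of Algorithm 1. Its partial predictor outputs the common label if $\mathcal W$ is nonempty and unanimous, and $\bot$ otherwise.

A *description* consists of $b$ lists. It outputs a label if strictly more than half of its lists output that label, and $\bot$ otherwise. Let $\mathcal C_k$ be the family of resulting partial predictors. There are at most $(2n|\mathcal Y|+1)^{sb}\le e^{C_1k\beta}$ descriptions.

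Take any distribution on the sample points, label them by $h$, and mark those in $A$. Apply Lemma B.3 with $p=1/2$ and $s$ examples. The resulting random list fails to serve $(h,A)$ at a fresh point from this distribution with probability at most

$$
\frac{3\log_2\binom{100k}{\le k}}{100k}\le\frac{3\log_2(100e)}{100}<\frac13.
$$

By the minimax theorem, one distribution on lists fails with probability at most $1/3$ at every sample point. Draw $b$ lists from it. By Hoeffding's inequality, at least half of them fail at a given point with probability at most $e^{-b/18}\le1/(2n)$. So in some description, a strict majority of lists serve at every sample point. That description itself serves at every sample point: on $A$ the label $h(x)$ has a strict majority, and outside $A$ no other label can have one.

A fixed description depends on at most $sb$ sample positions. If $sb\le n/2$, the probability that it serves all sample points and has $\mathrm{fail}>\epsilon$ is at most $e^{-\epsilon n/2}$. A union bound and integration give $\mathbb E\min\mathrm{fail}\le Ck\beta/n$. If $sb>n/2$, that bound holds trivially for large enough $C$. Finally, use $\mathrm{fail}\le1$ and $\min\{1,u\}\le\sqrt u$. ∎

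**Proof of Theorem 4.6.** Each client builds families $\mathcal C_{m,k}$ from its first half. Let $\mathcal C_{m,0}$ contain only the constant $\bot$. Condition on the first halves, and put $N=Mn$.

The algorithm chooses $k\ge0$, a tuple $(\phi_m)\in\prod_m\mathcal C_{m,k}$ and a global model in $\mathcal H$. It minimizes the average error of the routed predictors on the second halves, plus the penalty $\mathrm{pen}(k)=\sqrt{C_1k\beta/n}$.

For a fixed tuple, the loss class indexed by the global model has VC dimension at most $\bar d$. Let $\Delta$ be its largest deviation, so that $\mathbb E\Delta\le\tau:=C\sqrt{\bar d/N}$ by (F2). Let $Z$ be the supremum of $(\Delta-\tau-\mathrm{pen}(k))_+$ over all $k$ and all tuples. There are at most $e^{C_1Mk\beta}$ tuples at level $k$. By (F2),

$$
\Pr[Z>\epsilon]\le\sum_{k\ge0}e^{C_1Mk\beta}\,e^{-2C_1Mk\beta-2N\epsilon^2}\le2e^{-2N\epsilon^2}.
$$

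So $\mathbb EZ\le2/\sqrt N$. The average error of the selected predictors exceeds that of any candidate at level $k$ by at most $2\,\mathrm{pen}(k)+2\tau+2Z$.

For $k\ge1$, compare with $g$ and the partial predictors from Lemma B.6, and apply (7). For $k=0$, all models in $\mathcal H$ agree on $A_m$. Replacing $A_m$ by the empty set then leaves the claimed bound unchanged, and the constant $\bot$ has $\mathrm{fail}=0$. Taking expectations proves the theorem. ∎

### B.7 Separation for Halfspaces

**Proof of Theorem 5.1.** Each client is fitted either by $g\equiv1$ or by $\mathbf 1[\langle\sigma,x\rangle>1/2]$. The choice $g\equiv1$ and $A=\{0\}$ gives $\Phi^*\le1/n$. Since $d\le s+1$, Theorem 4.4(a) gives the upper bound.

*(a)* Any fixed prediction at the origin is wrong for at least a quarter of the clients. This costs at least $(1-\rho)/4\ge1/6$.

*(b)* A halfspace that labels the origin $0$ also labels at least one of $e_i,-e_i$ by $0$, for every $i$, because the origin is their midpoint. Condition on a client whose origin has label $0$, and on all the data. Let $u$ be the number of its points $\sigma_ie_i$ absent from its sample. Their signs remain uniform.

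If the output labels the origin $0$, its conditional expected error is at least $\rho u/(2s)$. If it labels the origin $1$, its error is at least $1-\rho$, which is larger. Since $\mathbb Eu\ge s(1-n\rho/s)\ge2s/3$, the expected error is at least

$$
\frac34\cdot\frac\rho{2s}\cdot\frac{2s}3=\frac\rho4=\frac1{12}\min\{1,s/n\}.
$$

*(c)* A model that labels the origin $1$ has population error at least $\frac34(1-\rho)$. The halfspace $\mathbf 1[\sum_ix_i>1/2]$ has population error $\frac14(1-\rho)+\frac\rho2$, which is smaller because $\rho\le1/3$. Hence $g'(0)=0$.

Let $B$ be the set of a client's points $\sigma_ie_i$ that $g'$ misclassifies. By the midpoint argument, $\mathbb E|B|\ge s/2$. These points are affinely independent, so they are shattered. For every $A$,

$$
\Pr[x\notin A,\ g'(x)\ne y]+\frac{d(A)}n\ge|B\setminus A|\,\frac\rho s+\frac{|B\cap A|}n\ge|B|\,\frac\rho s.
$$

Taking expectations gives $\mathbb E\,\Phi_n(\mathcal D,g')\ge\rho/2=\frac16\min\{1,s/n\}$. ∎
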